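# Nearly Tight Query Complexity for Smooth Games with a Nonsingular Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth game with a uniformly nonsingular Jacobian has exactly one stationary point. Hamiltonian gradient descent and the damped Newton method find it without any monotonicity assumption. Their global guarantees are linear in a parameter $N$ proportional to the Lipschitz constant of the Jacobian. We determine when this dependence is necessary. Let $\kappa$ be the condition number of the game. For every $\kappa>1$, a randomized algorithm that sees derivatives of all orders needs $\Omega_\kappa(N^{\log\kappa/(C+\log\kappa)})$ queries to halve the residual. We also give an extrapolated Hamiltonian method that needs only $O_\kappa(N^{1-1/(320\kappa^2)})$ queries. The dimension-free complexity is therefore $N^{1-o(1)}$ exactly when $\kappa\to\infty$. As a consequence, $\rho L=1$ is a sharp threshold for $L$-Lipschitz, $\rho$-cohypomonotone equations, even for randomized methods of arbitrary order.

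## 1 Introduction

The subject of this paper is the equation

$$F(x)=0,\qquad F:\mathbb R^d\to\mathbb R^d. \tag{1}$$

In a differentiable game, $F$ stacks the gradient of each player's loss in that player's own variables, and the solutions of (1) are the *stationary points*. Every smooth $F$ comes from a general-sum game: give each player one coordinate, and take an antiderivative of the corresponding component as that player's loss.

We assume that the singular values of the Jacobian $J(x)$ lie in $[\mu,L]$ for all $x$, with $\mu>0$. We make **no monotonicity assumption**. This is the property behind the analysis of Hamiltonian methods on sufficiently bilinear games (Abernethy et al., 2019; Loizou et al., 2020). It also describes the inversion of bi-Lipschitz networks, and least-squares training with a uniformly conditioned tangent kernel (Liu et al., 2022).

Suppose that $J$ is $S$-Lipschitz and that the initial residual $\|F(0)\|$ is at most $r$. Two scale-free parameters remain:

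$$\kappa=\frac L\mu,\qquad N=\frac{Sr}{\mu^2}. \tag{2}$$

Hamiltonian gradient descent (HGD) halves the residual in $O(\kappa^2+N)$ steps. Damped Newton and modified Gauss–Newton methods take $O(1+N)$ steps and then converge quadratically (Nesterov, 2007; Polyak and Tremba, 2020). For strongly monotone maps, in contrast, the extragradient method converges at a linear rate that does not involve $S$ at all.

This raises the question of whether the term $N$ is a weakness of the methods or a property of the problem. To our knowledge, neither a lower bound that grows with $N$ nor a method with sublinear dependence on $N$ was known. We provide both.

- **A lower bound for all methods.** For every $\kappa>1$, halving the residual takes $\Omega_\kappa(N^{\log\kappa/(C+\log\kappa)})$ queries. The algorithm may be randomized, may query anywhere, and receives all derivatives of $F$ exactly.
- **Near-optimality of the classical methods.** When $\kappa\to\infty$, however slowly, damped Newton is optimal up to a factor $N^{o(1)}$. So is HGD, if also $\kappa^2\le N$.
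- **A faster method for bounded $\kappa$.** Recursive extrapolation reduces the exponent of $N$ to $1-1/(320\kappa^2)$. The method is deterministic and uses only values of $F$ and vector–Jacobian products.
- **A sharp threshold under cohypomonotonicity.** For $\rho L<1$, known guarantees do not depend on $S$. For every $\rho L>1$, we show that polynomial dependence on $S$ is unavoidable.

## 2 Further Related Work

Descent on $\frac12\|F\|^2$ was proposed for games by Mescheder et al. (2017) and Balduzzi et al. (2018). Abernethy et al. (2019) and Loizou et al. (2020) analyze it through the Polyak–Łojasiewicz (PL) inequality implied by $JJ^\top\succeq\mu^2I$. Lemma 3.3 below is a version of their argument. Yue et al. (2023) show that gradient descent is optimal among first-order methods for general smooth PL functions. Their result does not cover our problem, where the algorithm sees the whole map $F$ and its derivatives, and $F$ is globally invertible.

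For monotone problems, higher-order oracle complexity is understood up to logarithmic factors (Jiang and Yoon, 2026; Zhang et al., 2026). Without structure, finding a zero takes exponentially many queries (Hirsch et al., 1989). Between these cases, Alacaoglu et al. (2024) solve $\rho$-cohypomonotone inclusions for $\rho L<1$ and discuss the conjecture that first-order methods cannot go further. For general maps accessed only through their values, the familiar cyclic-shift linear system is already an obstruction. A single vector–Jacobian product solves that system, so it says nothing about the methods considered here.

We use several classical ideas. Hiding a chain of coordinates by a random rotation follows Woodworth and Srebro (2016) and Carmon et al. (2020). Slow logarithmic spirals are standard examples of near-isometries (Freedman and He, 1988). The secant predictor comes from numerical continuation (Allgower and Georg, 1990). The principle that a Lipschitz curve is nearly straight at most scales underlies the work of Jones (1990). The main new ingredient is a way to compose arbitrarily many planar maps without multiplying their condition numbers.

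## 3 Technical Preliminaries

Norms are Euclidean or the induced operator norms. The symbols $c,C,C_1,C_2$ denote positive absolute constants, and $c,C$ may change between occurrences. A parameter in a subscript, as in $c_\kappa$, indicates dependence on that parameter.

### 3.1 Nonsingular Games: Basic Definitions

**Definition 3.1.** The class $\mathcal F_d(\mu,L,S,r)$ consists of the $C^\infty$ maps $F:\mathbb R^d\to\mathbb R^d$ such that all singular values of $J(x)$ lie in $[\mu,L]$ for every $x$, the Jacobian is $S$-Lipschitz, and $\|F(0)\|\le r$.

Hadamard's theorem states that a $C^1$ map of $\mathbb R^d$ with uniformly bounded inverse Jacobian is a diffeomorphism onto $\mathbb R^d$ (Ortega and Rheinboldt, 1970, §5.3). Hence every map in the class has a unique zero and satisfies

$$\mu\|x-x'\|\le\|F(x)-F(x')\|\le L\|x-x'\|. \tag{3}$$

### 3.2 The Oracle Model

A query at $x$ returns $F(x)$ and all derivatives of $F$ at $x$. An algorithm chooses each query as a measurable function of a random seed and the previous answers. It knows $d,\mu,L,S,r$.

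**Definition 3.2.** Let $\mathcal Q(\kappa,N)$ be the least $q$ with the following property. For every $d$ there is an algorithm such that, for each $F\in\mathcal F_d(\mu,L,S,r)$, with probability at least $1/2$ one of its first $q$ queries satisfies $\|F(x)\|\le r/2$.

Rescaling the input and output of $F$ shows that this number depends only on the parameters (2). It is at least one and is nondecreasing in both.

### 3.3 Hamiltonian Gradient Descent and Damped Newton

HGD with target $y$ is gradient descent on $\frac12\|F(x)-y\|^2$:

$$x^+=x-\gamma J(x)^\top(F(x)-y). \tag{4}$$

**Lemma 3.3.** If $0<\gamma\le1/(2L^2)$ and $\gamma S\|F(x)-y\|\le1$, then

$$\|F(x^+)-y\|\le(1-\gamma\mu^2/4)\,\|F(x)-y\|.$$

This gives the bound $O(\kappa^2+N)$ quoted above. For the damped Newton step $x^+=x-\tau J(x)^{-1}F(x)$ with $\tau\in(0,1]$, Taylor's theorem gives

$$\|F(x^+)\|\le(1-\tau)\|F(x)\|+\frac{S\tau^2}{2\mu^2}\|F(x)\|^2.$$

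The choice $\tau=1/\max\{1,N\}$ contracts the residual by the factor $1-\tau/2$. Therefore

$$\mathcal Q(\kappa,N)=O(1+N)\quad\text{for all }\kappa. \tag{5}$$

## 4 Hard Games and Their Properties

We construct a map of $\mathbb R^n$ whose first output cannot be large until its last input is nonzero, and whose inputs can only be discovered one at a time. The map is a composition of $n-1$ planar maps. Each of them passes control of an output from one input to another. All proofs are in the appendix.

### 4.1 Planar Turns

Call a smooth map $f$ *tame* if $(z,\lambda)\mapsto\lambda f(z/\lambda)$ has bounded first and second derivatives on $\{\lambda\ge1\}$. We need this property only to handle queries of very large norm.

**Definition 4.1.** An *$(a,b,R)$-turn* is a tame map $Z=(Z_1,Z_2):\mathbb R^2\to\mathbb R^2$ with the following properties.

- **(T1)** $Z(s,t)=(s,t)$ whenever $|s|\le a$ and $|t|\le b$.
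- **(T2)** If $|s|\le a$, then $\partial_sZ$ is a unit vector orthogonal to $\partial_tZ$. If $|t|\le b$, then $\partial_tZ$ is a unit vector orthogonal to $\partial_sZ$.
- **(T3)** If $|Z_1(s,t)|\ge R$, then $|t|\ge b$, $\partial_sZ_1=0$ and $\partial_tZ=(1,0)$.

For $\sigma>0$, the scaled map $\sigma Z(\cdot/\sigma)$ is a $(\sigma a,\sigma b,\sigma R)$-turn. Its Jacobian has the same range of singular values, and its second derivative is divided by $\sigma$.

We use two kinds of turns. The first increases the radius by only an additive constant. The second is nearly an isometry.

**Proposition 4.2.** For every $a\ge1$ there is an $(a,1,a+73)$-turn whose Jacobian has singular values in $[1/(Ca),Ca]$ and which satisfies $\|D^2Z\|\le Ca$.

**Proposition 4.3.** For every $\delta\in(0,1/2]$ there is a $(1,1,R)$-turn with $2\le R\le e^{C/\delta}$ whose Jacobian has singular values in $[1-\delta,1+\delta]$.

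### 4.2 Blocks

**Definition 4.4.** The identity map of $\mathbb R$ is a *block* of length $1$ and radius $1$. Let $\Psi'$ and $\Psi''$ be blocks of lengths $n',n''$ and radii $a,b$, and let $Z$ be an $(a,b,R)$-turn. Their *join* is the map of $\mathbb R^{n'+n''}$ that first applies $\Psi'\oplus\Psi''$ and then applies $Z$ to coordinates $1$ and $n'+1$. The join is a block of length $n'+n''$ and radius $R$.

A block is thus a binary tree, with coordinates at the leaves and turns at the internal nodes.

**Proposition 4.5.** Let $\Psi$ be a block of length $n$ and radius $R$. Suppose that the Jacobians of all its turns have singular values in $[m,M]$, where $0<m\le1\le M$. Then $\Psi$ is tame, $\Psi(0)=0$, and the following hold.

1. If $|\Psi_1(z)|\ge R$, then $|z_n|\ge1$, the first row of $D\Psi(z)$ is $e_n^\top$, and its last column is $e_1$.
2. All singular values of $D\Psi(z)$ lie in $[m,M]$.
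3. For each $1\le k\le n$ there is a smooth map $\Psi^{[k]}$ of $\mathbb R^k$ such that
$$\Psi(z)=\big(\Psi^{[k]}(z_1,\dots,z_k),z_{k+1},\dots,z_n\big)$$
whenever $|z_i|<1$ for all $i\ge k$.
4. $\|D^2\Psi\|\le M^3K/m$, where $K$ is the largest sum of $\sup\|D^2Z\|$ over the turns on a leaf-to-root path.

Part 2 is the central fact: the condition number does not grow with the tree. By (T2), a turn can distort the output of a sub-block only when that output is at least the sub-block's radius. By part 1, the derivative of that output is then a single input coordinate, which no earlier turn has distorted.

A random rotation converts a block into a lower bound.

**Proposition 4.6.** Let $\Psi$ be as in Proposition 4.5, with $\|D^2\Psi\|\le S_0$ for some $S_0>0$. Then $\mathcal Q(\kappa,N)>n$ whenever $\kappa>M/m$ and $N\ge32S_0R/m^2$.

## 5 An Extrapolated Hamiltonian Gradient Method

Set

$$r_0=\frac{L^2}{S},\qquad \zeta=\frac{r_0}{24\kappa},\qquad \gamma=\frac1{2L^2}.$$

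By Lemma 3.3, HGD with this step-size contracts any residual of at most $2r_0$ by the factor $1-1/(8\kappa^2)$ per step.

To reach a distant target, our method first reaches the midpoint and then tries repeating the same displacement. If the trial succeeds, it saves work. If it fails, the preimage of the segment must bend, and a Lipschitz curve cannot bend at every scale.

> **Algorithm 1: $\mathrm{Track}(x,y_0,y_1)$**
>
> **Input:** a point $x$ with $\|F(x)-y_0\|\le\zeta$.
> **Output:** a point $x'$ with $\|F(x')-y_1\|\le\zeta$.
>
> 1. Let $\ell=\|y_1-y_0\|$. If $\ell\le r_0$, run (4) from $x$ with target $y_1$ until the residual is at most $\zeta$, and return the last iterate.
> 2. Set $\bar y=(y_0+y_1)/2$, $\bar x=\mathrm{Track}(x,y_0,\bar y)$ and $\hat x=2\bar x-x$.
> 3. If $\|F(\hat x)-y_1\|\le\ell/4$, return $\mathrm{Track}(\hat x,F(\hat x),y_1)$.
> 4. Otherwise, return $\mathrm{Track}(\bar x,\bar y,y_1)$.

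*Extrapolated HGD* calls $\mathrm{Track}(0,F(0),0)$ and then continues with (4) and target $0$.

## 6 Complexity Analysis

### 6.1 Lower and Upper Bounds

**Theorem 6.1 (Lower bound).** There is an absolute constant $C$ such that the following hold.

1. For every $\kappa>1$ there is $c_\kappa>0$ such that, for all $N\ge1$,
$$\mathcal Q(\kappa,N)\ge c_\kappa\,N^{\frac{\log\kappa}{C+\log\kappa}}.$$
2. If $N\ge2$ and $\kappa\ge e^{C\sqrt{\log N}}$, then $\mathcal Q(\kappa,N)\ge Ne^{-C\sqrt{\log N}}$.

In the language of least squares, a tangent kernel $JJ^\top$ that is everywhere within one percent of the identity does not suffice for fast training by any method in this oracle model.

**Theorem 6.2 (Extrapolated HGD).** Let $F\in\mathcal F_d(\mu,L,S,r)$ and $0<\epsilon\le r$. Extrapolated HGD finds $x$ with $\|F(x)\|\le\epsilon$ using

$$O\!\left(N^{1-\frac1{320\kappa^2}}\log(2\kappa)+\kappa^2\log\frac{2\kappa r}{\epsilon}\right)$$

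evaluations of $F$ and vector–Jacobian products.

### 6.2 Consequences

The two theorems identify exactly when linear dependence on $N$ is necessary.

**Corollary 6.3.** Let $\kappa(N)\ge1$ be any function. As $N\to\infty$, we have $\mathcal Q(\kappa(N),N)=N^{1-o(1)}$ if and only if $\kappa(N)\to\infty$.

A map is *$\rho$-cohypomonotone* if, for all $x,x'$,

$$\langle F(x)-F(x'),x-x'\rangle\ge-\rho\|F(x)-F(x')\|^2.$$

Suppose also that $F$ is $L$-Lipschitz and has a zero of norm at most $D$. For fixed $\rho L<1$, the method of Alacaoglu et al. (2024) reaches residual $\epsilon$ with $\widetilde O(LD/\epsilon)$ evaluations, whatever the regularity of the Jacobian. No such guarantee is possible above this threshold.

**Corollary 6.4.** Let $\rho L>1$ and $\rho SD\ge1$. Consider the smooth, $L$-Lipschitz, $\rho$-cohypomonotone maps that have an $S$-Lipschitz Jacobian and a zero of norm at most $D$. In sufficiently high dimension, finding a point with $\|F(x)\|\le D/(2\rho)$ with probability at least $1/2$ requires at least

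$$c_{\rho L}\,(\rho SD)^{\frac{\log(\rho L)}{C+\log(\rho L)}}$$

queries in the model of Section 3.2.

## 7 Conclusion and Extensions

For nonsingular games, the linear dependence of HGD and damped Newton on the Lipschitz constant of the Jacobian is essentially necessary once the condition number is allowed to grow. For each fixed condition number above one, the true dependence is polynomial and strictly sublinear.

We have not determined the exponent for fixed $\kappa$. For large $\kappa$, its distance from one lies between $c/\kappa^2$ and $C/\log\kappa$. Our hard instances are high-dimensional general-sum games, so they do not settle the complexity in fixed dimension or for zero-sum games.

---

# Supplementary Material

Appendix A proves the propositions of Section 4. Appendix B proves Lemma 3.3 and the results of Section 6.

## A Proofs of Main Propositions

**Tame maps.** Differentiating $\lambda f(z/\lambda)$ shows that $f$ is tame if and only if

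$$Df(w),\quad f(w)-Df(w)w,\quad D^2f(w),\quad D^2f(w)[w,\cdot],\quad D^2f(w)[w,w]$$

are bounded in $w$. The following smooth functions are therefore tame:

- a function $p(s)$ of one coordinate with $p''$ compactly supported;
- a product $p(s)q(t)$ with $p'$ and $q'$ compactly supported;
- a map that is linear outside a compact set.

Sums, direct sums and rescalings preserve tameness. So does composition, because $\hat f(z,\lambda)=\lambda f(z/\lambda)$ satisfies $\widehat{f\circ g}(z,\lambda)=\hat f(\hat g(z,\lambda),\lambda)$.

Throughout, fix a smooth nondecreasing function $\varphi_0$ that equals $0$ on $(-\infty,0]$, equals $\pi/2$ on $[50,\infty)$, and satisfies $\varphi_0'\le1/30$.

### A.1 Proof of Proposition 4.2

Fix two smooth functions that do not depend on $a$:

- an even function $\theta$, nondecreasing on $[0,\infty)$, with $\theta=0$ on $[-1,1]$ and $\theta(t)=\pi/2$ for $|t|\ge2$;
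- an odd function $h$ with $h(t)=t$ on $[-2,2]$, $h(t)=0$ for $|t|\ge20$, $|h|\le3$, and $-1/4\le h'\le1$.

Put $\varphi(s)=\varphi_0(|s|-a)$, $g(s)=\int_0^s\cos\varphi$ and $A=a+50$, so that $|g|\le A$. The function $|\theta'|$ is smooth, since $\theta'$ vanishes near zero and has constant sign on each half-line. Define

$$
\begin{aligned}
Z_1(s,t)&=g(s)\cos\theta(t)+h(t)\sin\varphi(s)+\int_0^t(1+A|\theta'|)\sin\theta,\\
Z_2(s,t)&=-g(s)\sin\theta(t)+h(t)\big(\cos\varphi(s)-1\big)-\int_0^s\sin\varphi+\int_0^t(1+A|\theta'|)\cos\theta.
\end{aligned}
$$

Each term is of one of the first two tame types. Let $q=h\varphi'$ and $w=A|\theta'|-g\theta'$. Then $|q|\le1/10$, $0\le w\le Ca$, and

$$
DZ=\begin{pmatrix}
\cos\varphi\cos\theta+q\cos\varphi & (1+w)\sin\theta+h'\sin\varphi\\
-\cos\varphi\sin\theta-(1+q)\sin\varphi & (1+w)\cos\theta+h'(\cos\varphi-1)
\end{pmatrix}. \tag{6}
$$

These entries and their first derivatives are bounded by $Ca$.

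**The determinant.** Write $\mathbf n_\alpha=(\cos\alpha,\sin\alpha)$ and set

$$X=(\cos\varphi\cos\theta,\ \cos\varphi\sin\theta+\sin\varphi),\qquad Y=\mathbf n_\theta+h'(\mathbf n_\varphi-\mathbf n_0).$$

Then $\det DZ=\langle X+q\mathbf n_\varphi,\ Y+w\mathbf n_\theta\rangle$. Since $\varphi,\theta\in[0,\pi/2]$,

$$\langle X+q\mathbf n_\varphi,\mathbf n_\theta\rangle=\cos\varphi+\sin\varphi\sin\theta+q\cos(\varphi-\theta)\ge(1+q)\cos(\varphi-\theta)\ge0.$$

Also $\|Y\|\le1+\sqrt2$, so $\det DZ\ge\langle X,Y\rangle-1/4$. Expanding,

$$\langle X,Y\rangle=\cos\varphi+\sin\varphi\sin\theta+h'\big[\sin^2\varphi+\cos\varphi\sin\varphi\sin\theta-\cos\varphi\cos\theta(1-\cos\varphi)\big].$$

If $|t|\le2$, then $h'=1$, and this is at least $\cos\varphi+\sin^2\varphi-\cos\varphi(1-\cos\varphi)=1$. If $|t|\ge2$, then $\theta=\pi/2$, and it equals $(\cos\varphi+\sin\varphi)(1+h'\sin\varphi)\ge3/4$.

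Thus $\det DZ\ge1/2$ everywhere. Together with $\|DZ\|\le Ca$, this gives the bounds on the singular values.

**Properties (T1) and (T2).** Property (T1) follows by setting $\varphi=\theta=0$. If $|s|\le a$, then $\varphi=q=0$, and the columns of (6) are

$$(\cos\theta,-\sin\theta)\quad\text{and}\quad(1+w)(\sin\theta,\cos\theta).$$

If $|t|\le1$, then $\theta=w=0$ and $h'=1$, and the columns are

$$(1+q)(\cos\varphi,-\sin\varphi)\quad\text{and}\quad(\sin\varphi,\cos\varphi).$$

This proves (T2).

**Property (T3).** The integral in $Z_1$ has absolute value at most $|t|+A(1-\cos\theta(t))$. Hence

$$|Z_1|\le A\cos\theta+3+|t|+A(1-\cos\theta)=a+53+|t|.$$

If $|Z_1|\ge a+73$, then $|t|\ge20$. There $\theta=\pi/2$ and $h'=q=w=0$, so (6) gives $\partial_sZ_1=0$ and $\partial_tZ=(1,0)$. ∎

### A.2 Proof of Proposition 4.3

Let $\tau=c\delta$ for a small absolute constant $c$. Set $\theta(\xi)=\varphi_0(\tau\log(|\xi|/5))$, with $\theta(0)=0$. This function vanishes for $|\xi|\le5$ and equals $\pi/2$ for $|\xi|\ge\xi_1:=5e^{50/\tau}$. It satisfies $|\xi\theta'|+|\xi^2\theta''|=O(\tau)$.

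Identify $(s,t)$ with $z=s+it$, and consider the spiral

$$W(z)=ze^{-i\theta(|z|)}.$$

Its Jacobian is within $O(\tau)$ of multiplication by $e^{-i\theta(|z|)}$, and $W(iz)=iW(z)$. We correct it near the axes so that (T2) holds exactly.

For real $s$, let $\Gamma(s)=W(s)$ and $T(s)=\Gamma'(s)/|\Gamma'(s)|$. From $\Gamma'=e^{-i\theta}(1-is\theta')$ we get $T=e^{-i\theta}+O(\tau)$ and $T'=O(\tau)$. On the strip $|t|\le2$, define

$$E(s,t)=\Gamma(s)+it\,T(s)-W(s+it).$$

On this strip $|\theta(|z|)-\theta(s)|=O(\tau)$, so $DE=O(\tau)$. Since $E(s,0)=0$, also $E=O(\tau)$. Moreover, $E$ vanishes when $|s|\le2$ or $|s|\ge\xi_1$.

Fix a smooth function $\omega$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Put $V(z)=\omega(t)E(s,t)$, extended by zero, and

$$Z(z)=W(z)+V(z)+iV(-iz).$$

Then $DZ$ is within $O(\tau)$ of a rotation. For small enough $c$, its singular values lie in $[1-\delta,1+\delta]$.

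On the square $|s|,|t|\le1$ both corrections vanish and $Z(z)=z$, which is (T1).

On the strip $|t|\le1$ the second correction vanishes, so $Z=\Gamma(s)+itT(s)$. Here $\partial_tZ=iT$ is a unit vector. Since $T'$ is a real multiple of $iT$, the vector $\partial_sZ=\Gamma'+itT'$ is a real multiple of $T$, and so is orthogonal to $\partial_tZ$. On the strip $|s|\le1$ we have $Z=i\Gamma(t)+sT(t)$, and the same argument applies. This proves (T2).

For $|z|\ge\xi_1+2$ we have $Z(z)=-iz$, that is, $Z(s,t)=(t,-s)$. In particular, $Z$ is tame. Take $R=2\xi_1+6\le e^{C/\delta}$. Since $|Z(z)|\le2|z|$, the inequality $|Z_1|\ge R$ forces $|z|\ge\xi_1+3$. Then $Z=(t,-s)$ near $z$ and $|t|\ge R$, which proves (T3). ∎

### A.3 Proof of Proposition 4.5

Tameness and $\Psi(0)=0$ follow from the definitions. We prove parts 1 and 2 by induction. Both are clear for length one. For a join, write $z=(z',z'')$, $s=\Psi'_1(z')$ and $t=\Psi''_1(z'')$.

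**Part 1.** Suppose $|Z_1(s,t)|\ge R$. By (T3), $|t|\ge b$. The induction hypothesis for $\Psi''$ shows that $|z_n|\ge1$, that the gradient of $t$ is $e_n$, and that all other outputs of $\Psi''$ have zero derivative in $z_n$. The identities $\partial_sZ_1=0$ and $\partial_tZ=(1,0)$ now give the claims about the first row and the last column.

**Part 2.** For $v=(v',v'')$, separate the first coordinates by writing $D\Psi'v'=(\sigma',p')$ and $D\Psi''v''=(\sigma'',p'')$. Then

$$\|D\Psi\,v\|^2=\|DZ\,(\sigma',\sigma'')\|^2+\|p'\|^2+\|p''\|^2. \tag{7}$$

Suppose $|s|\ge a$. By part 1, $\sigma'$ is the last entry of $v'$, and $p'$ depends only on the vector $\bar v'$ of remaining entries. The induction hypothesis applied to $(\bar v',0)$ gives

$$\|v'\|^2=\sigma'^2+\|\bar v'\|^2,\qquad m\|\bar v'\|\le\|p'\|\le M\|\bar v'\|. \tag{8}$$

The analogous statement holds for $v''$ when $|t|\ge b$. There are two cases.

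*Case 1: $|s|\ge a$ and $|t|\ge b$.* Apply (8) to both sub-blocks, and apply the singular value bounds of $DZ$ to the first term of (7). It follows that (7) lies between $m^2\|v\|^2$ and $M^2\|v\|^2$.

*Case 2: $|s|<a$ or $|t|<b$.* By (T2), the columns of $DZ$ are orthogonal. Let $l',l''\in[m,M]$ be their lengths. Then (7) equals

$$\big(l'^2\sigma'^2+\|p'\|^2\big)+\big(l''^2\sigma''^2+\|p''\|^2\big).$$

If $|s|<a$, then $l'=1$, so the first bracket equals $\|D\Psi'v'\|^2$. If $|s|\ge a$, then (8) applies. Either way, the first bracket lies between $m^2\|v'\|^2$ and $M^2\|v'\|^2$. The same argument bounds the second bracket.

**Part 3.** Write $\Psi$ as a composition of its turns, placing each turn after all turns of its two sub-blocks. A turn that joins blocks on the coordinate intervals $[i,j-1]$ and $[j,l]$ acts on coordinates $i$ and $j$.

If $j>k$, then $|z_{j-1}|<1$ and $|z_l|<1$. By part 1, the two inputs of this turn are smaller in absolute value than the respective radii. By (T1), the turn acts as the identity. The remaining turns have $j\le k$ and involve only the first $k$ coordinates. Their composition is $\Psi^{[k]}$.

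**Part 4.** Use the same ordering. For a turn $Z^\nu$, let $I_\nu$ be the set of leaves below it and let $K_\nu=\sup\|D^2Z^\nu\|$. The chain rule gives

$$D^2\Psi[v,w]=\sum_\nu O_\nu\,D^2Z^\nu[P_\nu v,P_\nu w].$$

Here $P_\nu$ is the Jacobian of the two inputs of $Z^\nu$, and $O_\nu$ is the Jacobian of the composition of all later turns, restricted to the two outputs of $Z^\nu$.

Part 2 gives $\|P_\nu v\|\le M\|v_{I_\nu}\|$. Every initial segment of the composition is a direct sum of blocks, so its Jacobian has inverse of norm at most $1/m$. Since $\|D\Psi\|\le M$, we get $\|O_\nu\|\le M/m$. Finally, $\sum_\nu K_\nu\|v_{I_\nu}\|^2\le K\|v\|^2$, and Cauchy–Schwarz yields

$$\|D^2\Psi[v,w]\|\le\frac{M^3}{m}\sum_\nu K_\nu\|v_{I_\nu}\|\,\|w_{I_\nu}\|\le\frac{M^3K}{m}\|v\|\,\|w\|.\qquad∎$$

### A.4 Proof of Proposition 4.6

**The instances.** Let $U=(u_1,\dots,u_n)\in\mathbb R^{d\times n}$ have orthonormal columns. For $\eta>0$, put $\lambda(x)=\sqrt{1+\eta^2\|x\|^2}$ and

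$$F_U(x)=(I-UU^\top)x+\lambda(x)\,U\,\Psi\!\left(\frac{U^\top x}{\lambda(x)}\right)-4Ru_1.$$

Then $\|F_U(0)\|=4R=:r$. Since $\|\nabla\lambda\|\le\eta$, $\|\nabla^2\lambda\|\le\eta^2$, and $\Psi$ is tame,

$$DF_U=I-UU^\top+U\,D\Psi\,U^\top+O(\eta),\qquad D^2F_U=\lambda^{-1}U\,D^2\Psi[U^\top\cdot,U^\top\cdot]+O(\eta).$$

The implied constants depend on $\Psi$ but not on $x$, $d$ or $U$.

Choose $\tau\in(0,1/2]$ with $(1+\tau)M\le\kappa(1-\tau)m$, and set $\mu=(1-\tau)m$. Fix $\eta\le\mu/(6R)$ so small that the singular values of $DF_U$ lie in $[\mu,(1+\tau)M]$ and $\|D^2F_U\|\le2S_0$. Since $2S_0r/\mu^2\le32S_0R/m^2\le N$, every $F_U$ belongs to $\mathcal F_d(\mu,\kappa\mu,N\mu^2/r,r)$.

**What a query can reveal.** Define the open sets

$$\Omega_k=\{x:\ |\langle u_i,x\rangle|<\lambda(x)\text{ for all }k\le i\le n\},\qquad \Omega_1\subseteq\dots\subseteq\Omega_n.$$

Let $F^{[k]}$ be given by the formula for $F_U$, with $(u_1,\dots,u_k)$ and $\Psi^{[k]}$ in place of $U$ and $\Psi$. By Proposition 4.5(3), $F_U=F^{[k]}$ on $\Omega_k$. All their derivatives therefore agree there.

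Every $x\in\Omega_n$ satisfies $\|F_U(x)\|>r/2$. Indeed, if $\lambda(x)\le2$, then Proposition 4.5(1) gives

$$\langle u_1,F_U(x)\rangle<\lambda(x)R-4R\le-2R.$$

If $\lambda(x)>2$, then $\|x\|>1/\eta$, and (3) gives $\|F_U(x)\|>\mu/\eta-4R\ge2R$.

**Random rotation.** Take $d\ge n+4n^2/\eta^2$, fix an algorithm, and draw $U$ uniformly and independently of its seed. Consider the auxiliary run in which the $k$-th query $\tilde x_k$ is answered using $F^{[k]}$, for $k=1,\dots,n$.

The point $\tilde x_k$ is a function of the seed and $u_1,\dots,u_{k-1}$. Conditionally on these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $d-n$. Hence $\mathbb E\langle u_i,\tilde x_k\rangle^2\le\|\tilde x_k\|^2/(d-n)$ under this conditioning. Since $\lambda(x)\ge\eta\|x\|$, Markov's inequality gives

$$\Pr\big(|\langle u_i,\tilde x_k\rangle|\ge\lambda(\tilde x_k)\big)\le\frac1{\eta^2(d-n)}\le\frac1{4n^2}.$$

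By a union bound, with probability at least $3/4$ we have $\tilde x_k\in\Omega_k$ for all $k\le n$. On this event, induction on $k$ shows that the true run on $F_U$ coincides with the auxiliary run. None of its first $n$ queries then has residual at most $r/2$.

Averaging over $U$ gives a fixed instance on which the algorithm fails with probability at least $3/4$. Thus $\mathcal Q(\kappa,N)>n$. ∎

## B Proofs of Main Theorems

### B.1 Proof of Theorem 6.1

**Large condition numbers.** Fix an integer $B\ge2$. The level-$0$ block is the identity, with radius $R_0=1$. To build level $j+1$, join $B$ copies of level $j$ from left to right. The $i$-th join uses Proposition 4.2 with $a=1+73(i-1)$, scaled by $R_j$. Thus $R_{j+1}=(1+73(B-1))R_j$, and level $k$ has length $B^k$ and radius at most $(73B)^k$.

For an absolute constant $C_1\ge1$, all turns have singular values in $[1/M,M]$ with $M=C_1B$. Those scaled by $R_j$ have second derivative at most $C_1B/R_j$. A leaf-to-root path meets fewer than $B$ turns per level, so $K\le2C_1B^2$. Proposition 4.5(4) gives $S_0=O(B^6)$, uniformly in $k$. By Proposition 4.6, there is an absolute constant $C_2\ge1$ such that

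$$\mathcal Q(\kappa,N)>B^k\quad\text{whenever}\quad\kappa>C_1^2B^2\ \text{ and }\ N\ge C_2B^8(73B)^k.$$

Taking the largest admissible $k$ gives, for $\kappa>C_1^2B^2$ and $N\ge1$,

$$\mathcal Q(\kappa,N)\ge\frac{N^{\beta}}{C_2B^9},\qquad\beta=\frac{\log B}{\log73+\log B}. \tag{9}$$

If no $k\ge0$ is admissible, the right-hand side is below one, so (9) still holds.

For $\kappa>\kappa_0:=16C_1^2$, choose $B=\lfloor\sqrt\kappa/(2C_1)\rfloor\ge2$. Then $\log B\ge c\log\kappa$, and (9) proves part 1 in this range.

For part 2, choose $B=\lceil e^{\sqrt{\log N}}\rceil$. The quantities $C_1^2B^2$, $C_2B^9$ and $N^{1-\beta}$ are then all at most $e^{O(\sqrt{\log N})}$, and (9) gives the claim.

**Small condition numbers.** Let $1<\kappa\le\kappa_0$ and $\delta=\frac{\kappa-1}{2(\kappa+1)}$. Then $\frac{1+\delta}{1-\delta}<\kappa$ and $\delta\ge c\log\kappa$. Take the $(1,1,R)$-turn of Proposition 4.3. Build level $j+1$ by joining two copies of level $j$ with this turn scaled by $R^j$.

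Level $k$ has length $2^k$ and radius $R^k$. The second derivatives of the turns decrease geometrically with the level, so $S_0\le C_\kappa$ uniformly in $k$. Proposition 4.6 gives $\mathcal Q(\kappa,N)>2^k$ whenever $N\ge C'_\kappa R^k$. Hence

$$\mathcal Q(\kappa,N)\ge c_\kappa N^{\log2/\log R}.$$

Since $\log R\le C/\delta$, the exponent is at least $c\log\kappa$. Enlarging the constant $C$ in the theorem completes the proof. ∎

### B.2 Proof of Lemma 3.3

Let $p=F(x)-y$ and $g=J(x)^\top p$. We may assume $p\ne0$. Since $\gamma L^2\le1/2$,

$$\|p-\gamma J(x)g\|^2\le\|p\|^2-2\gamma\|g\|^2+\gamma^2L^2\|g\|^2\le\|p\|^2-\tfrac32\gamma\|g\|^2.$$

Taylor's theorem, concavity of the square root, and $\gamma S\|p\|\le1$ give

$$\|F(x^+)-y\|\le\|p\|-\frac{3\gamma\|g\|^2}{4\|p\|}+\frac{S\gamma^2}2\|g\|^2\le\|p\|-\frac{\gamma\|g\|^2}{4\|p\|}.$$

The claim follows from $\|g\|\ge\mu\|p\|$. ∎

### B.3 Proof of Theorem 6.2

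Call an execution of step 1 with $\ell\le r_0$ a *base call*. Its initial residual is at most $r_0+\zeta\le2r_0$. By Lemma 3.3, it ends within $\lceil8\kappa^2\log(48\kappa)\rceil$ steps. Every recursive call at least halves $\ell$ and satisfies its input condition. Thus Track terminates and meets its output condition.

Let $G=F^{-1}$, $\vartheta=1/(320\kappa^2)$ and $\alpha=1-\vartheta$. To a call with endpoints $y_0,y_1$, associate

$$v=\frac{\mu\,(G(y_1)-G(y_0))}{\ell},$$

with $v=0$ if $\ell=0$. By (3), $\|v\|\le1$. We claim that the number of base calls it generates is at most

$$\frac{5-\|v\|^2}{4}\,\max\Big\{1,\frac{4\ell}{r_0}\Big\}^{\alpha}. \tag{10}$$

We argue by induction on the recursion. For a base call, (10) is at least one. Now let $\ell>r_0$ and put $H=(4\ell/r_0)^\alpha$.

**The extrapolation is accepted.** The two recursive calls have lengths $\ell/2$ and at most $\ell/4$. By induction, they generate at most

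$$\tfrac54\big(2^{-\alpha}+4^{-\alpha}\big)H\le\tfrac{15}{16}\,4^{\vartheta}H\le H$$

base calls. This is at most (10).

**The extrapolation is rejected.** The recursive calls cover the two halves of the segment, so their vectors satisfy $v'+v''=2v$. Rejection and (3) imply $\|\hat x-G(y_1)\|>\ell/(4L)$. The points $x$ and $\bar x$ are within $\zeta/\mu=r_0/(24L)$ of $G(y_0)$ and $G(\bar y)$, respectively. Therefore

$$\|2G(\bar y)-G(y_0)-G(y_1)\|\ge\frac{\ell}{4L}-\frac{r_0}{8L}\ge\frac{\ell}{8L}.$$

Multiplying by $2\mu/\ell$ gives $\|v'-v''\|\ge1/(4\kappa)$. By the parallelogram identity,

$$\frac{\|v'\|^2+\|v''\|^2}{2}\ge\|v\|^2+\frac1{64\kappa^2}=\|v\|^2+5\vartheta.$$

By induction, the number of base calls is at most

$$2^{\vartheta}H\,\frac{5-\|v\|^2-5\vartheta}{4}\le2^{\vartheta}(1-\vartheta)\,H\,\frac{5-\|v\|^2}{4}\le H\,\frac{5-\|v\|^2}{4}.$$

This proves (10).

**Total cost.** The initial call has $\ell/r_0\le N/\kappa^2$, so it generates $O(1+(N/\kappa^2)^\alpha)$ base calls. The recursion tree is binary, and each internal node makes one additional evaluation. Since $\kappa^{2\vartheta}\le2$, Track costs

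$$O\big((\kappa^2+N^\alpha)\log(2\kappa)\big).$$

Its output has residual at most $\zeta$. This residual is also at most $r$: either $\zeta\le r_0<r$, or the initial call is a base call and never increases the residual. By Lemma 3.3, a further $\lceil8\kappa^2\log(r/\epsilon)\rceil$ steps reach accuracy $\epsilon$. ∎

### B.4 Proofs of the Corollaries

**Corollary 6.3.** Suppose $\kappa(N)\to\infty$. For each fixed $\bar\kappa>1$, monotonicity of $\mathcal Q$ and Theorem 6.1 give

$$\liminf_{N\to\infty}\frac{\log\mathcal Q(\kappa(N),N)}{\log N}\ge\frac{\log\bar\kappa}{C+\log\bar\kappa}.$$

Letting $\bar\kappa\to\infty$ and using (5) shows that the limit is one. Conversely, suppose $\kappa(N)\le\bar\kappa$ along a sequence $N\to\infty$. Along that sequence, Theorem 6.2 gives $\mathcal Q=O_{\bar\kappa}(N^{1-1/(320\bar\kappa^2)})$. ∎

**Corollary 6.4.** Set $\mu=1/\rho$ and $r=D/\rho$, so that $\kappa=\rho L$ and $N=\rho SD$. By (3), every $F\in\mathcal F_d(\mu,L,S,r)$ has a zero of norm at most $D$ and satisfies

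$$\langle F(x)-F(x'),x-x'\rangle\ge-\|F(x)-F(x')\|\,\|x-x'\|\ge-\rho\|F(x)-F(x')\|^2.$$

The claim now follows from Theorem 6.1. ∎
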